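\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Expec}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\sl Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Counting Local Signals That Are Too Weak to Locate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lower confidence bounds for the number of changes in the level or slope of a sequence. When $k$ changes are spread through the sequence, the guarantees for existing methods require each change to have a squared signal to noise ratio $E$ of order $\log k$. We show that all but a vanishing fraction of the changes can be counted if and only if $E\log k\to\infty$, and that the smallest attainable uncounted fraction decays exponentially in $(E\log k)^{1/2}$. The bounds are valid in finite samples for every mean. The same rate is attained when the autocorrelation is unknown, although changes this weak cannot be removed before it is estimated. If the changes have comparable sizes and the noise is known, $E$ may tend to zero at any rate slower than a power of $k$, and no faster.
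\end{abstract}

\section{Introduction.}
Suppose that the mean of a long sequence changes many times, and that each change is too small to be found. We ask how many of the changes can nevertheless be shown to exist. The model is
\begin{equation}\label{model}
Y_u=\mu_u+\epsilon_u,\qquad u=1,\ldots,n.
\end{equation}
Fix an integer $d\ge0$, let $\Delta\mu_u=\mu_{u+1}-\mu_u$, and put $\xi_t=\Delta^{d+1}\mu_t$. There is a change at $t$ if $\xi_t\ne0$, and $K=K(\mu)$ denotes the number of changes. The case $d=0$ gives changes of level, and $d=1$ gives broken line regression. Until Section 3 the errors are independent and standard normal.

Fang and Siegmund (2020) segment such sequences with maximum score statistics, subject to control of false positive errors. Two difficulties recur in their analysis. The number of changes is often in doubt, since their three methods need not agree. Also, changes that have not been removed inflate the estimated autocorrelation, which in turn hides the changes. Both difficulties are most severe when the changes are numerous and weak.

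An arbitrarily small change can never be excluded, so unrestricted inference about $K$ must be one-sided (cf.\ Donoho, 1988). Fix $0<\alpha<1/2$. We call $\hat k$ a {\sl lower confidence bound} if
\[
\Prob_\mu\{\hat k\le K(\mu)\}\ge1-\alpha\qquad\mbox{for every }\mu\in\mathbb R^n.
\]
Such bounds come from the multiscale method of Frick, Munk and Sieling (2014), and from counting disjoint significant intervals (Fryzlewicz, 2024; Jang and Walther, 2024). See also Fang, Li and Siegmund (2020), and Hore and Ramdas (2026) for a distribution-free approach.

If the changes are $\ell$ apart, the strength of a change is measured by its {\sl energy} $\xi_t^2\ell^{2d+1}$. Up to a constant this is the squared mean of the local score statistic. Existing guarantees for (\ref{model}) require energy of order $\log(n/\ell)$, and that order is necessary if the changes are to be detected individually (Chan and Walther, 2013; Verzelen {\sl et al.}, 2023). Davis and Walther (2026) lower the threshold in some regimes by controlling the false discovery rate, but it remains logarithmic.

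The threshold for counting is very different. Let $\Theta=\Theta(k,\ell,E)$ be the set of means having at least $k$ changes, all at distance at least $\ell$ from each other and from $0$ and $n$, and all of energy at least $E$. Put $q=d+2$. For asymptotic statements we fix $0<\gamma<1/2$ and assume
\begin{equation}\label{regime}
k\to\infty,\qquad \ell\ge2q,\qquad (n/\ell)^{1/2+\gamma}\le k\le n/(8\ell).
\end{equation}
The leading case is that $k$ is proportional to $n/\ell$. The {\sl deficiency} of $\hat k$ on $\Theta$ is the infimum of those $\varepsilon\ge 0$ for which
\[
\Prob_\mu\{\hat k\ge(1-\varepsilon)K(\mu)\}\ge1-\alpha\qquad\mbox{for every }\mu\in\Theta .
\]
Let $\varepsilon^*$ be the infimum of the deficiency over all lower confidence bounds. We prove that for large $k$
\begin{equation}\label{main}
\sech^2\big(2\sqrt{E\log k}\big)-k^{-1/3}\ \le\ \varepsilon^*\ \le\ \sech^2\big(c\sqrt{E\log k}\big)+k^{-\gamma/3}.
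\end{equation}
Here and below $c$ and $C$ are positive constants depending only on $d$ and $\gamma$. Thus the critical energy for counting is $1/\log k$, the reciprocal of the critical energy for segmentation. The upper bound is attained by a procedure that does not depend on $k$, $\ell$ or $E$. Its exponential rate persists when the variance and autocorrelations of the errors are unknown.

The closest earlier work concerns the number of nonzero means among independent normal observations. Jin and Cai (2007) and Jin (2008) use the empirical characteristic function at high frequencies to estimate this number and the noise variance. Carpentier and Verzelen (2019) find optimal rates for testing it, with known or unknown variance. A logarithmic gain appears in that literature, and we borrow its Fourier device. Our lower bounds use moment matching in the manner of Cai and Low (2011) and Wu and Yang (2019); the latter obtain an exponent of the same square root form for the support size of a distribution.

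Those results do not apply directly to (\ref{model}). The changes do not lie on a known grid, and one change affects several local contrasts, some by arbitrarily small amounts. The contrasts are dependent, and their covariance may be unknown. We deal with the first problem by a counting inequality for overlapping windows, and with the second by deliberately removing too little of the noise.

Section 2 gives the basic calculations, the proof of (\ref{main}), and a still lower threshold for changes of comparable size. Section 3 treats unknown autocorrelation and non-Gaussian errors. Section 4 is a discussion, and an appendix verifies the condition on the dependence in examples.

\section{Basic Calculations and the Case of Independent Observations.}
Let $h\ge 1$ be a power of two for which $m=\lfloor n/h\rfloor-2q+2\ge2$. Note that $m$ at least doubles when $h$ is halved. Let $T_i$ be the sum of the $Y_u$ over $(i-1)h<u\le ih$, and define the contrasts
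\[
D_i=\Delta^{d+1}T_i,\qquad \theta_i=\Expec D_i,\qquad 1\le i\le m+q-1.
\]
Write $v$ for the variance of $D_i$ and $V$ for the covariance matrix of $(D_i,\ldots,D_{i+q-1})$. For independent standard errors $v=\binom{2d+2}{d+1}h$.

Let $B(j)$ be the coefficient of $z^j$ in $(1+z+\cdots+z^{h-1})^q$. Since $z^h-1=(z-1)(1+\cdots+z^{h-1})$,
\begin{equation}\label{spline}
\theta_i=\sum_t B(t-1-(i-1)h)\,\xi_t,\qquad \sum_{i\in\mathbb Z}B(j+ih)=h^{d+1}\quad\mbox{for all }j.
\end{equation}
In particular $\theta_i$ involves only the changes in the window $W_i=((i-1)h,(i-1+q)h]$.

Call a change {\sl isolated} if it is at distance at least $2qh$ from $0$, from $n$, and from every other change. Let $k_{h,a}$ be the number of isolated changes with $|\xi_t|h^{d+1}\ge a\sqrt v$.

For a continuous function $\chi:\mathbb R\to[0,1]$, to be regarded as an approximate indicator of zero, define
\begin{equation}\label{F}
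F(x)=\sum_{i=1}^m\{1-\chi(x_i)\}\prod_{r=1}^{q-1}\chi(x_{i+r}).
\end{equation}
The variables $U_i$ in the next result are zero in this section. They are needed in Section 3.

\head{Proposition 1.} Let $U_1,U_2,\ldots$ be identically distributed, and put
\[
\eta_0=1-\Expec\chi(U_1),\qquad \eta_1=\sup\{\Expec\chi(x+U_1):|x|\ge a\sqrt v/q\}.
\]
Then for every $\mu$ we have $k_{h,a}\le m$ and
\[
(1-\eta_1-q\eta_0)\,k_{h,a}\ \le\ \Expec F(\theta+U)\ \le\ K+m\eta_0 .
\]

\pf Given $U$, mark the indices independently, marking $i$ with probability $1-\chi(\theta_i+U_i)$. Call $i\le m$ terminal if it is marked and the next $q-1$ indices are not. Then $\Expec F(\theta+U)$ is the expected number of terminal indices. These indices are at least $q$ apart, so their windows are disjoint, and at most $K$ of them have $\theta_i\ne0$. The expected number of marked $i\le m$ with $\theta_i=0$ is at most $m\eta_0$. This proves the upper bound.

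Let $t$ be a change counted by $k_{h,a}$, and let $j=\lceil t/h\rceil$. The windows containing $t$ have indices in $I_t=\{j-q+1,\ldots,j\}$, and the $I_t$ are disjoint subsets of $\{1,\ldots,m\}$. Isolation gives $\theta_{j+1}=\cdots=\theta_{j+q-1}=0$. With (\ref{spline}) it also gives $\sum_{i\in I_t}\theta_i=\xi_th^{d+1}$, so $|\theta_i|\ge a\sqrt v/q$ for some $i\in I_t$. With probability at least $1-\eta_1-q\eta_0$ this index is marked and $j+1,\ldots,j+q-1$ are not. The last marked index of $I_t$ is then terminal. \done

We shall use the square of a function known in antenna design (van der Maas, 1954). For $b,\lambda>0$ let
\[
\chi_{b,\lambda}(x)=\Big\{\cos\sqrt{\lambda^2x^2/4-b^2}\,\Big/\cosh b\Big\}^2 .
\]

\head{Proposition 2.} The function $\chi_{b,\lambda}$ is the characteristic function of a symmetric distribution on $[-\lambda,\lambda]$. It takes values in $[0,1]$ and is at most $\sech^2b$ for $|x|\ge2b/\lambda$.

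\pf Write $\iota=\sqrt{-1}$, and let $H$ be the $2\times2$ matrix with diagonal entries $\iota x,-\iota x$ and off-diagonal entries $b$. Since $H^2=(b^2-x^2)I$, we have ${\rm tr}\,e^H=2\cos\sqrt{x^2-b^2}$. Apply the Lie product formula to the diagonal and off-diagonal parts of $H$. It expresses this trace as a limit of combinations of functions $e^{\iota\omega x}$, $|\omega|\le1$, with nonnegative coefficients. By the continuity theorem $\cos\sqrt{x^2-b^2}/\cosh b$ is the characteristic function of a distribution on $[-1,1]$. It is real, and the assertions follow by rescaling and squaring. \done

For $\omega\in\mathbb R^q$ put
\[
\hat\Psi(\omega)=m^{-1}\sum_{i=1}^m\exp\Big(\iota\sum_{r=0}^{q-1}\omega_rD_{i+r}\Big),
\]
and let $\Psi$ be the same expression with $\theta$ in place of $D$. Suppose that $\chi$ is the Fourier transform of a symmetric signed measure $P$ of compact support, and let $M=(\delta_0-P)\times P\times\cdots\times P$, with $q$ factors. Then
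\begin{equation}\label{fourier}
F(\theta)=m\int{\rm Re}\,\Psi(\omega)\,M(d\omega).
\end{equation}
For a symmetric $q\times q$ matrix $V_*$ our statistic is
\begin{equation}\label{stat}
\hat F(V_*)=m\int\exp(\omega'V_*\omega/2)\,{\rm Re}\,\hat\Psi(\omega)\,M(d\omega).
\end{equation}
For Gaussian errors $\Expec\hat\Psi=\exp(-\omega'V\omega/2)\Psi$, so $\hat F(V)$ is unbiased for $F(\theta)$.

Finally, suppose that $S$ is a sum of $N$ variables, each bounded in absolute value by $H$, which can be split into $r$ groups so that the variables within each group are independent. Hoeffding's lemma and H\"older's inequality give
\begin{equation}\label{hoeffding}
\Prob\{S-\Expec S\ge y\}\le\exp\{-y^2/(2rNH^2)\}.
\end{equation}

\subsection{Confidence Bounds.}
For each $h$ put
\[
\lambda=\frac{\sqrt{\gamma\log m}}{q\sqrt v},\qquad y_h=4\{q\,m^{1+\gamma}\log(2m^2/\alpha)\}^{1/2}.
\]
Let $\hat F_{h,b}$ be $\hat F(V)$ with $\chi=\chi_{b,\lambda}$. Define $\hat k=\max(\hat F_{h,b}-y_h)^+$, where the maximum is over $h$ and over the integer powers of two $b\in[1/m,m]$.

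\head{Theorem 1.} The statistic $\hat k$ is a lower confidence bound. For every $\mu$, $h$ and $a>0$, with probability at least $1-\alpha/(2m^2)$,
\begin{equation}\label{power}
\hat k\ \ge\ k_{h,a}\tanh^2\Big(\frac{a\sqrt{\gamma\log m}}{4q^2}\Big)-3y_h .
\end{equation}
Under (\ref{regime}) its deficiency on $\Theta$ satisfies the upper bound in (\ref{main}).

\pf The measure $M$ has total variation at most 2, and on its support $\omega'V\omega\le q^2\lambda^2v=\gamma\log m$. Hence $\hat F_{h,b}$ is a sum of $m$ terms bounded by $2m^{\gamma/2}$. Terms whose indices are congruent modulo $2q$ are independent. By (\ref{hoeffding}), each of the two events $\pm\{\hat F_{h,b}-F(\theta)\}>y_h$ has probability at most $\alpha/(2m^2)$. There are at most $2m$ values of $b$, and $\sum_h1/m\le1$. Since $F(\theta)\le K$ by Proposition 1, $\hat k$ is a lower confidence bound.

Put $b_0=a\sqrt{\gamma\log m}/(2q^2)$. For $b\le b_0$, Propositions 1 and 2 give $F(\theta)\ge k_{h,a}\tanh^2b$. If $b_0<2/m$, the right side of (\ref{power}) is negative. Otherwise take the largest admissible $b\le b_0$. Either $b\ge b_0/2$, or else $b>m/2$ and $k_{h,a}\sech^2b\le4me^{-m}\le y_h$. In both cases (\ref{power}) follows.

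For $\mu\in\Theta$ choose $\ell/(4q)<h\le\ell/(2q)$. Every change is isolated, so $k_{h,a}=K$ for $a=c\sqrt E$. By (\ref{regime}), $k\le m\le4qn/\ell$ and $3y_h/k\le k^{-\gamma/3}$ for large $k$. \done

\noindent{\bf Remark.} Inequality (\ref{power}) places no restriction on the changes that $k_{h,a}$ leaves out, so no minimal spacing or size is needed. For example, let the changes occur independently at rate $1/\ell$, with $\ell\to\infty$ and $n/\ell\to\infty$. Let their sizes be $\sqrt E\,\ell^{-d-1/2}$ times independent draws from a fixed distribution with no atom at zero. If $h/\ell$ and $a/\sqrt E$ tend to zero slowly enough, with the second small relative to $(h/\ell)^{d+1/2}$, then $k_{h,a}/K\to1$ in probability. Hence $\hat k\ge(1-o_p(1))K$ whenever $E\log(n/\ell)\to\infty$. This includes every fixed signal to noise ratio, however small.

\subsection{Optimality.}
The following construction is standard in moment matching arguments.

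\head{Proposition 3.} Let $0<a<a_1$ and let $r\ge1$ be an integer. There are distributions $G_0$ and $G_1$ with the same moments up to order $2r$, such that $G_1$ is concentrated on $\{a\le|x|\le a_1\}$, and $G_0$ is concentrated on that set except for an atom at zero of mass
\[
\eta=\sech^2\Big(\frac r2\log\frac{a_1+a}{a_1-a}\Big).
\]

\pf Let $Q$ be the Chebyshev polynomial of degree $r$ for the interval $[a^2,a_1^2]$, and let $z_0<\cdots<z_r$ be the points where it equals $\pm1$. Lagrange interpolation gives weights $w_j$, alternating in sign, with $f(0)=\sum w_jf(z_j)$ for all polynomials $f$ of degree at most $r$. Taking $f=1$ and $f=Q$, we find
\[
\sum w_j=1,\qquad \sum|w_j|=|Q(0)|=\cosh\Big(r\log\frac{a_1+a}{a_1-a}\Big).
\]
Thus $\sum w_j^+=1+\sum w_j^-=1/\eta$. Let $G_1$ and $G_0$ be the symmetric distributions under which $x^2$ has the laws $\eta\sum w_j^+\delta_{z_j}$ and $\eta(\delta_0+\sum w_j^-\delta_{z_j})$. \done

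\noindent{\bf Theorem 2.} Under (\ref{regime}) the lower bound in (\ref{main}) holds for large $k$. Moreover, there is an estimator whose ratio to $K(\mu)$ tends to one in probability, uniformly on $\Theta$, if and only if $E\log k\to\infty$.

\pf Let $g$ be the sequence of coefficients of $(1+z+\cdots+z^{\ell-1})^{d+1}$, padded with zeros. It is a bump with exactly $q$ changes, spaced $\ell$ apart, of absolute sizes $\binom{d+1}{j}$. Its entries are at most $\ell^d$ and sum to $\ell^{d+1}$, so $\|g\|^2\le\ell^{2d+1}$. Take $N=\lfloor(n/\ell-1)/q\rfloor$ translates $g_1,\ldots,g_N$ whose changes together lie at $\ell,2\ell,\ldots,Nq\ell$. Their supports are disjoint.

Put $p=2k/(qN)$, which is at most $1/2$ for large $k$. For $i=0,1$, prior $i$ takes $\mu=\sum_j\vartheta_jg_j/\|g\|$, with the $\vartheta_j$ drawn independently from $(1-p)\delta_0+pG_i$. The projections of $Y$ on the $g_j/\|g\|$ are sufficient. They are independent with density $f_i=(1-p)\varphi+p\,G_i*\varphi$, where $\varphi$ is the standard normal density. Since $f_1\ge(1-p)\varphi$, expansion in Hermite polynomials gives
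\begin{equation}\label{chisq}
N\int\frac{(f_0-f_1)^2}{f_1}\le\frac{Np^2}{1-p}\sum_{j>2r}\frac1{j!}\Big\{\int x^j\,d(G_0-G_1)\Big\}^2\le4k\sum_{j>2r}\frac{a_1^{2j}}{j!}.
\end{equation}

Suppose the right side tends to zero. Then so does the total variation distance between the two laws of $Y$. With probability tending to one, $K$ is within $k^{3/5}$ of $2k$ under prior 1, and within $k^{3/5}$ of $2k(1-\eta)$ under prior 0. Consider a class to which prior 1 gives probability tending to one, and a lower confidence bound with deficiency less than $\eta-k^{-1/3}$ on that class. This bound would exceed $2k(1-\eta)+k^{3/5}$ with probability at least $1-\alpha-o(1)$ under prior 1, and at most $\alpha+o(1)$ under prior 0. That is impossible, since $\alpha<1/2$. Hence the deficiency is at least $\eta-k^{-1/3}$ for large $k$.

Now take $a=\sqrt E$, $r=\lceil\log k\rceil$ and $a_1^2=r/e$. If $a>a_1/2$, the left side of (\ref{main}) is negative for large $k$, so assume $a\le a_1/2$. Under either prior every change has energy at least $E$. Since $j!\ge(j/e)^j$, the right side of (\ref{chisq}) is at most $4k\,4^{-r}\to0$. Finally,
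\[
\frac r2\log\frac{a_1+a}{a_1-a}\le1.1\,\frac{ra}{a_1}\le2\sqrt{E\log k}
\]
for large $k$. This proves the lower bound in (\ref{main}).

If $E\log k\to\infty$, Theorem 1 with $\alpha=1/k$ supplies a consistent estimator. If $E\log k\le s$ along a subsequence, we may suppose that $s$ is large and repeat the construction with $a^2=s/\log k$. Then $\eta$ has a limit in $(0,1/4)$. Both priors are asymptotically concentrated on $\Theta$, and their values of $K$ have a limiting ratio different from one. \done

\noindent{\bf Remarks.} (i) Counting is much easier than locating. Let each of the $N$ bumps be present independently with probability $1/2$ and amplitude $\sqrt E$. Any rule for saying which bumps are present errs on an expected fraction of at least $1-\Phi(\sqrt E/2)$, where $\Phi$ is the normal distribution function. When $E\to0$ this is no better than guessing, although nearly all changes are counted if $E\log k\to\infty$.

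(ii) The exponent $1/2$ in (\ref{regime}) cannot be lowered. Suppose $k\to\infty$, $k\le(n/\ell)^{1/2-\gamma}$ and $E\le\gamma\log(n/\ell)$. Take $G_0=\delta_0$ and $G_1=\delta_{\sqrt E}$. Then $N\int(f_1-f_0)^2/f_0\le Np^2e^E\to0$, so a lower confidence bound is positive with probability at most $\alpha+o(1)$ under prior 1. This is the familiar sparse detection calculation (Ingster, 1997).

\subsection{Changes of Comparable Size.}
The least favorable priors above contain changes of very different sizes. Fix $R\ge2^q$, and let $\Theta_R$ be the subset of $\Theta$ on which all energies are at most $R^2E$. On this class nearly all changes can be counted if and only if $E\ge k^{-o(1)}$.

\head{Theorem 3.} Assume (\ref{regime}).

(a) There is a lower confidence bound, not depending on $k,\ell,E$ or $R$, with the following property. For each $\varepsilon>0$ there is $s>0$ such that its deficiency on $\Theta_R$ is at most $\varepsilon$ whenever $E\ge k^{-s}$ and $k$ is large.

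(b) If $E\le k^{-s}$ for a fixed $s>0$, the deficiency on $\Theta_R$ of every lower confidence bound is bounded away from zero.

\pf (a) Form the contrasts $D$ at every starting point in the sequence, instead of at steps of $h$. Each change then affects at most $L=q(h-1)+1\ge h$ contrasts. For an integer $r\ge1$ and a power of two $\kappa\ge1$ let
\[
f(x)=1-(1-\kappa\sin^2x)^{2r}=\sum_{j=0}^{2r}f_j\cos2jx .
\]
Here $f(0)=0$, $f\le1$ and $\sum|f_j|\le2\kappa^{2r}$. The statistic
\[
L^{-1}\sum_D\sum_j f_j\,e^{2j^2}\cos(2jD/\sqrt v)
\]
has expectation $L^{-1}\sum_Df(\Expec D/\sqrt v)\le K$. Subtract from it the margin
\[
2\kappa^{2r}e^{8r^2}\{2q(n/h)\log(1/\alpha')\}^{1/2},\qquad \alpha'=\frac{\alpha h}{8nr^2(1+\log_2\kappa)^2}.
\]
By (\ref{hoeffding}), with $qh$ groups, the supremum of the results over $h,r,\kappa$ exceeds $K$ with probability at most $\alpha/2$. Our bound is the larger of this supremum and the bound of Theorem 1 at level $\alpha/2$.

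Put $x_0=R\sqrt E$. If $x_0>1$, Theorem 1 gives the assertion. Otherwise choose $\ell/(4q)<h\le\ell/(2q)$ and $1/2<\kappa x_0^2\le1$. All changes are isolated, and all standardized means lie in $[-x_0,x_0]$, where $f\ge0$. The change at $t$ contributes the $L$ standardized means $\xi_tB(j)/\sqrt v$, $0\le j<L$.

The sequence $B$ is symmetric and unimodal, and $B(j)\ge(j+1)^{d+1}/(d+1)!$ for $0\le j<h$. Hence there is $\delta=\delta(\varepsilon,R,d)>0$ such that all but $\varepsilon L/4$ of these means have absolute value at least $\delta x_0$. At such points $f\ge1-(1-\delta^2/4)^{2r}$. Fix $r$ so that this is at least $1-\varepsilon/4$. The expectation is then at least $(1-\varepsilon/2)K$. With $s=\gamma/(4r)$ we have $\kappa^{2r}\le k^{\gamma/2}$, and (\ref{regime}) gives $(n/\ell)^{1/2}\le k^{1-\gamma}$. So the margin is $o(k)$, and the lower tail version of (\ref{hoeffding}) completes the proof.

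(b) In the proof of Theorem 2 take $a=\|g\|\sqrt E\,\ell^{-d-1/2}\le\sqrt E$, $a_1=2a$, and a fixed $r\ge1/s$. All energies lie in $[E,R^2E]$. The right side of (\ref{chisq}) is $O(kE^{2r})\to0$, and $\eta$ is a positive constant. \done

\section{Unknown Autocorrelation.}
The statistic (\ref{stat}) uses frequencies of order $\sqrt{\log m/v}$, so it is sensitive to relative errors in $V$ of order $1/\log m$. In the leading case the changes inflate the sample variance of the contrasts by a relative amount of order $E$ or more. This is too much exactly when counting is possible, and by Remark (i) it cannot be cured by first removing the changes.

We proceed in three steps. If few windows contain changes, $V$ can be read approximately from $|\hat\Psi|$ at high frequencies. We use an underestimate of $V$, so that the error acts as a small amount of genuine Gaussian noise, to which Proposition 1 applies. We then choose $\chi$ so flat at zero that this noise is harmless.

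Assume that for each $h$ the errors in the contrasts have the form
\[
X_i=D_i-\theta_i=\sum_{j\in\mathbb Z}c_{j-ih}\zeta_j,
\]
where the $\zeta_j$ are independent and identically distributed with mean 0 and variance 1. The coefficients $c_j$ depend on $h$ and are unknown, and $v=\sum c_j^2>0$. With $S=\max_j\sum_i|c_{j-ih}|$, our only requirement is
\begin{equation}\label{dep}
hS^2\le Av,\qquad \Expec|\zeta_0|^3\le A,
\end{equation}
for a given number $A\ge1$. The Appendix shows that the first inequality holds for every absolutely summable linear process with nonzero long run variance. It also holds uniformly over first order autoregressions with coefficient $0\le\rho\le1$.

Put $\beta=(A\log m)^{3/2}h^{-1/2}$, or $\beta=0$ if the $\zeta_j$ are known to be normal. Let
\[
w=C_1\{\alpha^{-1}A^{1/2}m^{-(1-\gamma)/2}+\beta\},
\]
where $C_1=C_1(d,\gamma)$ is a sufficiently large constant. For each $h$ with $w\le1/(24q)$ carry out the following steps, omitting that $h$ if some quantity is undefined. Here $e_0,\ldots,e_{q-1}$ are the coordinate vectors.

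\begin{enumerate}
\item Let $\hat\lambda$ be the smallest integer power of two with $|\hat\Psi(\hat\lambda e_0)|\le1/2$, and put $\Lambda=\hat\lambda\sqrt{\gamma\log m}/(8q)$.

\item Let $\hat V$ be the symmetric Toeplitz matrix with entries
\[
\hat v_0=-2\Lambda^{-2}\log|\hat\Psi(\Lambda e_0)|,\qquad
\hat v_r=-\Lambda^{-2}\log|\hat\Psi(\Lambda e_0+\Lambda e_r)|-\hat v_0\quad(r\ge1).
\]

\item For each integer $1\le J\le\log m$ put $y=\Lambda x/(4J)$, $\psi(x)=1-(\sin y/y)^2$, and
\[
\chi_J(x)=\sum_{j<J}\binom{2J}{j}\psi(x)^j\{1-\psi(x)\}^{2J-j}.
\]

\item For each such $J$, and each integer power of two $p\in[w,1/(24q)]$, put $V_*=\hat V-18qp\Lambda^{-2}I$. Using $\chi=\chi_J$ in (\ref{stat}), compute
\begin{equation}\label{cand}
\min\big\{\hat F(V_*)-24qpm\,6^{-J}-9^{qJ}mw,\ \ pm/(2q)\big\}.
\end{equation}
\end{enumerate}
Let $\tilde k$ be the largest of zero and all the numbers (\ref{cand}).

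\head{Theorem 4.} Suppose that (\ref{dep}) holds for every $h$.

(a) For every $\mu$ and $n$, $\Prob_\mu\{\tilde k\le K\}\ge1-\alpha$.

(b) Fix $h$ with $K\le m/(96q^2)$, a number $a>0$, and an integer $J$ with $1\le J\le\min(\log m,\ c\,a\sqrt{\log m})$. With probability at least $1-\alpha m^{-\gamma/4}$,
\[
\tilde k\ \ge\ k_{h,a}-C4^{-J}K-C9^{qJ}mw .
\]

(c) Assume (\ref{regime}), that $A$ is fixed, that $\ell\ge200q^2$, and that $v\le\sigma^2h$ for all $h$. Unless $\beta=0$, assume also $n/(k\ell^{3/2})\le k^{-\gamma}$. Then for large $k$ the deficiency of $\tilde k$ on $\Theta$ is at most
\[
C\exp\big(-c\sqrt{E\log k}/\sigma\big)+k^{-c}.
\]

We first record the properties of $\chi_J$.

\head{Proposition 4.} The function $\chi_J$ takes values in $[0,1]$. The corresponding measure $M$ is supported in $[-\Lambda,\Lambda]^q$ and has total variation at most $9^{qJ}$. If $U$ is centered normal with variance at most $\tau/\Lambda^2$, where $\tau\le1$, then
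\[
1-\Expec\chi_J(U)\le\tau6^{-J},\qquad \Expec\chi_J(x+U)\le2\cdot4^{-J}\quad\mbox{for }|x|\ge20J/\Lambda .
\]

\pf The function $1-\psi$ is the characteristic function of a distribution on $[-\Lambda/(2J),\Lambda/(2J)]$. Hence $\chi_J$ and $1-\chi_J$ are transforms of measures on $[-\Lambda,\Lambda]$, each of total variation at most $\sum_j\binom{2J}{j}2^j=9^J$.

Since $\chi_J$ is a binomial probability and $\psi\le y^2/3$,
\[
1-\chi_J(x)\le(4\psi)^J\le\Big(\frac{\Lambda^2x^2}{12J^2}\Big)^J,\qquad \chi_J(x)\le\{4(1-\psi)\}^J\le(4/y^2)^J .
\]
The first inequality and $\Expec(\Lambda U)^{2J}\le(2J\tau)^J$ give the bound on $1-\Expec\chi_J(U)$. The second shows that $\chi_J(x)\le4^{-J}$ for $|x|\ge16J/\Lambda$. It remains to note that $\Prob\{|U|>4J/\Lambda\}\le e^{-8J^2}\le4^{-J}$. \done

\noindent{\sl Proof of Theorem 4.} Fix a value of $h$ with $w\le1/(24q)$. This implies
\begin{equation}\label{small}
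m\ge C_1^2,\qquad \beta\le1/C_1,\qquad A/m\le\alpha^2m^{-\gamma}/C_1^2 .
\end{equation}
If $K>pm/(2q)$, then (\ref{cand}) is less than $K$ whatever the data. So we need consider only admissible $p$ with $K\le pm/(2q)$, and may suppose that there is one. Each change affects fewer than $2q$ of the vectors $(\theta_i,\ldots,\theta_{i+q-1})$. Hence at most a fraction $p\le1/48$ of these vectors are nonzero, and
\begin{equation}\label{near1}
|\Psi(\omega)-1|\le2p\quad\mbox{for all }\omega.
\end{equation}
In the first three steps below the constants $C$ do not depend on $C_1$.

\smallskip
{\sl Step 1: mean and variance of $\hat\Psi$.} Let $|\omega|_1$ denote the sum of the $|\omega_r|$, and suppose $|\omega|_1^2v\le\log m$. The variable $\sum_r\omega_rX_{1+r}$ has the form $\sum_jb_j\zeta_j$, with
\[
\sum b_j^2=\omega'V\omega\le\log m,\qquad \max|b_j|\le|\omega|_1S\le(A\log m/h)^{1/2}.
\]
When $\beta\ne0$ the last bound is at most one, by (\ref{small}). For $|b|\le1$ we have $|\log\Expec e^{\iota b\zeta_0}+b^2/2|\le CA|b|^3$. Summing over $j$ and using the stationarity of $X$, we obtain
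\begin{equation}\label{mean}
|e^{\omega'V\omega/2}\,\Expec\hat\Psi(\omega)-\Psi(\omega)|\le C\beta .
\end{equation}
For normal errors the left side is zero.

Put $S_j=\sum_{i=1}^{m+q-1}|c_{j-ih}|$. Since $\sum_j|c_j|\le hS$, we have $\sum_jS_j^2\le2mhS^2\le2mAv$. Replacing $\zeta_j$ by $\zeta_j'$ alters $m\hat\Psi(\omega)$ by at most $|\omega|_1S_j|\zeta_j-\zeta_j'|$. The Efron--Stein inequality therefore gives
\begin{equation}\label{var}
\Expec|\hat\Psi(\omega)-\Expec\hat\Psi(\omega)|^2\le2A|\omega|_1^2v/m .
\end{equation}
The same argument shows that $m^{-1}\sum_{i\le m}|X_i|$ has variance at most $2Av/m$.

\smallskip
{\sl Step 2: the frequency $\Lambda$.} Except with probability $2A/m$, we have $m^{-1}\sum|X_i|\le2\sqrt v$. In that case ${\rm Re}\,\hat\Psi(\lambda e_0)\ge1-2p-2\lambda\sqrt v>1/2$ whenever $\lambda\sqrt v<1/8$. At the power of two with $2\le\lambda\sqrt v<4$, (\ref{mean}) gives $|\Expec\hat\Psi(\lambda e_0)|\le1/4$. By (\ref{var}), $|\hat\Psi(\lambda e_0)|\le1/2$ there except with probability $CA/m$.

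Outside these exceptional events $1/8\le\hat\lambda\sqrt v<4$. So $\Lambda$ is one of five nonrandom numbers, and for each of them
\begin{equation}\label{Lam}
\Lambda\sqrt v\ge\frac{\sqrt{\gamma\log m}}{64q},\qquad |\omega|_1^2v\le\frac\gamma4\log m\quad\mbox{on }[-\Lambda,\Lambda]^q .
\end{equation}

\smallskip
{\sl Step 3: a good event.} Put $Z(\omega)=e^{\omega'V\omega/2}\hat\Psi(\omega)-\Psi(\omega)$. On the cube in (\ref{Lam}),
\[
|Z|\le m^{\gamma/8}|\hat\Psi-\Expec\hat\Psi|+C\beta .
\]
For any nonrandom probability measure $\nu$ on that cube, (\ref{var}) and Markov's inequality give
\[
\Prob\Big\{\int|Z|\,d\nu>w\Big\}\le CC_1^{-1}\alpha\,m^{-3\gamma/8}(\log m)^{1/2}.
\]
For each of the five values of $\Lambda$, apply this to the point masses at the $q$ frequencies that define $\hat V$, and to the normalized measures $|M|$ for $J\le\log m$. Let $\mathcal G_h$ be the event that all these integrals are at most $w$ and that the conclusion of Step 2 holds. By (\ref{small}), its complement has probability at most $CC_1^{-1}\alpha m^{-\gamma/4}$. For $C_1$ large this is at most $\alpha m^{-\gamma/4}$, and its sum over $h$ is at most $\alpha$. From now on we work on $\mathcal G_h$.

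\smallskip
{\sl Step 4: the residual noise.} At the frequencies that define $\hat V$, (\ref{near1}) and $w\le p$ give $|e^{\omega'V\omega/2}\hat\Psi-1|\le3p$. Hence $-2\log|\hat\Psi(\omega)|$ is within $12p$ of $\omega'V\omega$. Every entry of $\hat V-V$ is therefore at most $18p/\Lambda^2$ in absolute value. It follows that $V-V_*$ is a nonnegative definite Toeplitz matrix whose diagonal is at most $\tau/\Lambda^2$, where $\tau=24qp\le1$.

By the Carath\'eodory--Toeplitz theorem, $V-V_*$ is the covariance matrix of $q$ consecutive terms of a centered stationary Gaussian sequence $U$. Hold the data fixed, and let $\Expec_U$ denote expectation over $U$ alone. By (\ref{fourier}),
\[
\Expec_UF(\theta+U)=m\int e^{-\omega'(V-V_*)\omega/2}\,{\rm Re}\,\Psi(\omega)\,M(d\omega).
\]
The statistic $\hat F(V_*)$ is the same integral with $\Psi+Z$ in place of $\Psi$. The exponential factor is at most one, so
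\begin{equation}\label{close}
|\hat F(V_*)-\Expec_UF(\theta+U)|\le m\int|Z|\,d|M|\le9^{qJ}mw .
\end{equation}

\smallskip
{\sl Step 5: conclusion.} Propositions 1 and 4 give $\Expec_UF(\theta+U)\le K+24qpm\,6^{-J}$. With (\ref{close}) this shows that (\ref{cand}) is at most $K$, which proves (a).

Assertion (b) is trivial if $w>1/(48q)$, because $k_{h,a}\le m$. Otherwise take for $p$ the smallest power of two that is at least $\max(2qK/m,w)$. This value is admissible, and $2qK\le pm\le4qK+2mw$. By (\ref{Lam}) and the restriction on $J$, we have $a\sqrt v/q\ge20J/\Lambda$. Propositions 1 and 4 now give
\[
\Expec_UF(\theta+U)\ge\{1-(q+2)4^{-J}\}k_{h,a},
\]
and (b) follows from (\ref{cand}) and (\ref{close}).

For (c) choose $\ell/(400q^2)<h\le\ell/(200q^2)$. On $\Theta$ we have $K\le n/\ell\le m/(96q^2)$, and $k_{h,a}=K$ for $a=c\sqrt E/\sigma$. The assumptions give $mw/k=O(k^{-\gamma/2})$. Apply (b) with
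\[
J=\Big\lfloor\min\Big\{c\sqrt{E\log k}/\sigma,\ \frac{\gamma\log k}{4q\log9}\Big\}\Big\rfloor,
\]
so that $9^{qJ}\le k^{\gamma/4}$. If this $J$ is zero, the assertion holds trivially for large $C$. \done

\noindent{\bf Remarks.} (i) Independent normal errors satisfy (\ref{dep}) with $A$ depending only on $d$. Theorem 2 therefore shows that the exponent in (c) has the best possible order when $E\log k\to\infty$ and $E=o(\log k)$.

(ii) If $k$ is proportional to $n/\ell$, let $J$ tend to infinity slowly in (b). The deficiency then tends to zero for non-Gaussian errors as soon as $E\log k/\sigma^2\to\infty$ and $\ell/(\log k)^3\to\infty$.

\section{Discussion.}
The number of changes is usually obtained as a by-product of a segmentation. When changes are numerous, a direct count needs far less signal: the critical energy is smaller by a factor of order $(\log k)^2$, and by much more if the changes have comparable sizes.

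The results also bear on the confounding of changes with autocorrelation observed by Fang and Siegmund (2020). Weak changes do inflate sample covariances. But they leave most short windows untouched, whereas autocorrelation affects all windows, and this difference is enough to separate the two. Those authors put a lagged observation into the regression. When its coefficient is known, their model reduces to the one in Section 2. Section 3 instead puts the dependence into the errors.

Several matters are not settled here. The constants in the two sides of (\ref{main}) do not agree. Theorem 3 is proved only for independent normal errors of known variance. Each bound uses the best single value of $h$, so changes at widely different scales are not added together. Finally, we have not optimized the margins or evaluated $C_1$, and we make no claim about performance when there are only a few dozen changes.

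\bigskip
\centerline{\bf Appendix: The Condition on the Dependence}
\medskip
The contrast $D_i$ is a linear combination of $qh$ consecutive observations, with weights bounded by $2^{d+1}$ that sum to zero. Suppose $\epsilon_u=\sum_la_l\zeta_{u-l}$, with $\sum|a_l|<\infty$ and $\sum a_l\ne0$. Then $S\le C\sum|a_l|$. Also $v>0$ for every $h$, and $v/h\to\binom{2d+2}{d+1}(\sum a_l)^2$ as $h\to\infty$. Hence both $hS^2/v$ and $v/h$ are bounded.

Now let $\epsilon_u=\rho\epsilon_{u-1}+\zeta_u$, stationary if $0\le\rho<1$ and a random walk if $\rho=1$. The preceding bound gives $S\le C/(1-\rho)$. Summation by parts expresses $X_i$ as a combination of at most $qh$ consecutive increments $\Delta\epsilon_u$, with weights bounded by $Ch$. These increments form a linear process whose coefficients have absolute sum at most 2. Thus $S\le Ch_\rho$, where $h_\rho=\min\{h,1/(1-\rho)\}$. On the other hand,
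\[
v=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|2\sin(h\omega/2)|^{2d+4}}{|2\sin(\omega/2)|^2\,|1-\rho e^{\iota\omega}|^2}\,d\omega .
\]
For $1/h\le\omega\le2/h$ we have $|1-\rho e^{\iota\omega}|\le3/h_\rho$, so the integrand is at least $ch^2h_\rho^2$. Hence $v\ge chh_\rho^2$, and $hS^2\le Cv$ uniformly in $h$ and $\rho$.

\end{document}
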